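# On the Problem of Finding Any $k$ of the Best $m$ Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $(k,m,n)$ problem, a learner samples $n$ stochastic arms and must return, with probability $1-\delta$, any $k$ arms whose means are at most $\varepsilon$ below the $m$-th largest mean. Matching upper and lower bounds were known only in special cases. Building on the analysis of best arm retention by Chen, He and Zhang, we determine the sample complexity up to constant factors for all $1\le k\le m<n$, whenever $\delta$ is smaller than the error of a blind guess by a constant factor.

- We show that the optimal expected number of samples is of order
$$\frac1{\varepsilon^2}\Big((n-m)\log\frac{m+1}{m-k+1}+\frac{n-m}{m-k+1}\log\frac e\delta+k\log\frac{ek(n-m)}{n\delta}\Big).$$
- We show that a fixed budget costs one further, explicit term. A single algorithm is optimal under both measures.
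- We deduce tight bounds for infinitely many arms. Finding one arm in the top $\rho$ fraction takes $\Theta\big(\frac1{\rho\varepsilon^2}\log\frac1\delta\big)$ samples in expectation, or a fixed budget of $\Theta\big(\frac1{\varepsilon^2}\log\frac1\delta\cdot(\frac1\rho+\log^2\log\frac1\delta)\big)$.

## 1 Introduction

In pure exploration for multi-armed bandits, a learner draws rewards from $n$ unknown distributions, called arms, and then recommends some of the arms. The classical goals are to find the best arm or all of the best $m$ arms. Many applications need less. An employer with ten vacancies may be content with any ten of the hundred best applicants.

Roy Chaudhuri and Kalyanakrishnan [RK19] formalized this as the *$(k,m,n)$ problem*. Call an arm *valid* if its mean is at least $\mu_{(m)}-\varepsilon$, where $\mu_{(m)}$ is the $m$-th largest mean. An algorithm is $(\varepsilon,\delta)$-PAC if, on every instance, it outputs $k$ distinct valid arms with probability at least $1-\delta$. The optimal sample complexity has remained open, even for $k=1$.

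There are two standard ways to count samples. Let $T_{\rm avg}$ be the optimal worst-case *expected* number of samples of a PAC algorithm. Let $T_{\max}$ be the smallest *fixed budget* that some PAC algorithm never exceeds. Put
$$b=n-m,\qquad h=m-k+1,\qquad \delta_0=1-\binom mk\Big/\binom nk .$$
A uniformly random $k$-set fails with probability at most $\delta_0$, so only $\delta<\delta_0$ is of interest. Define
$$\Phi=b\log\frac{m+1}{h}+\frac bh\log\frac e\delta+k\log\frac{ekb}{n\delta}.$$

**Theorem 1.** *Fix $\beta\in(0,1)$. For all $1\le k\le m<n$, $0<\varepsilon\le\frac18$ and $0<\delta\le(1-\beta)\delta_0$,*
$$T_{\rm avg}=\Theta\Big(\frac{\Phi}{\varepsilon^2}\Big).$$
*The constant in the upper bound is universal, and the constant in the lower bound depends only on $\beta$.*

For $k=m$, we have $\Phi=\Theta\big(n\log\frac{e\min\{m,b\}}{\delta}\big)$. For $k=1$ and $m\le n/2$, we have $\Phi=\Theta\big(\frac nm\log\frac e\delta\big)$, which removes the extra logarithms in earlier upper bounds.

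A fixed budget can be strictly more expensive. The difference is governed by
$$s=\max\Big\{1,\ \min\Big\{b,\Big\lfloor\frac{\log(e/\delta)}{\log(en/b)}\Big\rfloor\Big\}\Big\}.$$
Roughly, $s$ is the longest run of random draws from outside the best $m$ arms that cannot be ignored at error level $\delta$.

**Theorem 2.** *Under the conditions of Theorem 1,*
$$T_{\max}=\Theta\Big(\frac1{\varepsilon^2}\Big(\Phi+\log\frac e\delta\cdot\log^2 s\Big)\Big).$$
*One algorithm attains the upper bounds of both theorems.*

The problem also has an infinite-armed version. The learner draws arms independently, at no cost, from an unknown reservoir. It must output $k$ of the drawn arms, each with mean at least $\mu_\rho-\varepsilon$, where $\mu_\rho=\sup\{x:\Pr[\mu\ge x]\ge\rho\}$ and $\mu$ is the mean of a random draw.

**Corollary 3.** *For $k\ge1$, $0<\rho\le\frac12$ and $0<\varepsilon,\delta\le\frac18$, the infinite-armed problem has*
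$$T_{\rm avg}=\Theta\Big(\frac1{\varepsilon^2}\Big(\frac{k+\log(1/\delta)}{\rho}+k\log\frac k\delta\Big)\Big),\qquad T_{\max}=\Theta\Big(T_{\rm avg}+\frac{1}{\varepsilon^2}\log\frac1\delta\cdot\log^2\log\frac1\delta\Big).$$

Our starting point is *best arm retention* (BAR), in which one discards some arms while keeping an $\varepsilon$-optimal one. If a BAR algorithm discards $k$ arms, those arms solve the $(k,n-1,n)$ problem for the reversed rewards. Chen, He and Zhang [CHZ25] showed that BAR has complexity $\Theta(k\varepsilon^{-2}\log\frac{k}{n\delta})$, which agrees with Theorem 1 at $b=1$.

We carry two of their ideas to general $b$. The first is that the output has a prescribed size, which constrains the sum of the selection probabilities. Convexity of the KL divergence turns this constraint into a sharp lower bound, even for large $\delta$. The second is to work on a random subset of the arms. A subroutine may then fail more often, since its failure matters only if the subset contains a harmful arm.

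### Related Work

The case $k=m=1$ was settled in [EMM06, MT04], and the case $k=m\le n/2$ in [KS10, KTAS12]. For $k=1$, the algorithms of [RK17, AAKA18] use $O(\frac{n}{m\varepsilon^2}\log^2\frac1\delta)$ samples. This was improved in [RK19] to $O(\varepsilon^{-2}(\frac nm\log\frac1\delta+\log^2\frac1\delta))$.

For general $k$ and $n\ge2m$, [RK19] states a lower bound of order $\frac{n}{h\varepsilon^2}\log\big(\binom m{k-1}/\delta\big)$. For $k=1$ and for $k\ge m/2$, this has the order of our first two terms. It cannot hold in that form for $2\le k\ll m$, because it grows with $m$ when $k$, $\delta$ and $n/m$ are fixed, whereas subsampling keeps the cost bounded. Ren, Liu and Shroff [RLS19] study finite and infinite versions. Their bounds are tight when the threshold is given to the learner, and within a logarithmic factor otherwise. In the finite case they target $k$ at most a constant fraction of $m$.

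Thus, for $n\ge2m$ and small $\delta$, each term of $\Phi$ has a counterpart in earlier lower bounds. Theorem 1 supplies the matching algorithm, and it extends both bounds to $m>n/2$ and to large $\delta$.

The closest work to Theorem 2 is by Gong and Sellke [GS23], on infinitely many arms with $k=1$. They achieve $O(\frac{\log(1/\rho)}{\rho\varepsilon^2}\log\frac1\delta)$ samples in expectation. They also show that the optimal fixed budget grows as $\log\frac1\delta\cdot\log^2\log\frac1\delta$, with its leading constant, as $\delta\to0$ with the other parameters fixed. We remove the factor $\log(1/\rho)$. Our fixed-budget bounds hold uniformly in all parameters and for finitely many arms, although we do not obtain leading constants.

Several ingredients come from these works. Our halving routine adapts those of [EMM06, KS10]. Estimating a threshold and then testing arms against it appears in [RLS19, GS23]. The test with falling thresholds is due to Grossman and Moshkovitz [GM16]. The use of slowly deteriorating rewards in a lower bound is from [GS23]; we give it a non-asymptotic form by a counting argument.

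Other notions of a good arm are studied in [KJ20, ZSSJ23, LC26]. Instance-dependent bounds for exact identification, such as [CLQ17, AKL26], address a different question from the minimax one considered here.

## 2 Notation and Preliminaries

Logarithms are natural unless a base is shown. Let $\mathfrak d(x,y)$ be the KL divergence between Bernoulli distributions with means $x$ and $y$.

**Fact 1.** *The function $\mathfrak d$ is jointly convex. If $x'\ge x\ge y\ge y'$, then*
$$\mathfrak d(x',y')\ge\mathfrak d(x,y)\ge x\log\frac xy-x+y.$$

Convexity and monotonicity are standard. The last inequality follows from $(1-x)\log\frac{1-x}{1-y}\ge y-x$.

**Fact 2.**

(a) *The average of $t$ independent rewards in $[0,1]$ exceeds its mean by at least $\alpha$ with probability at most $e^{-2t\alpha^2}$. The same bound holds for deviations below the mean.*

(b) *Suppose that events $A_1,\dots,A_N$ satisfy $\Pr[\bigcap_{i\in I}A_i]\le\prod_{i\in I}p_i$ for every $I$. For any $x>0$, at least $x$ of them occur with probability at most $(e\sum_ip_i/x)^x$.*

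(c) *A hypergeometric variable $X$ satisfies $\Pr[X\le \mathbb EX/4]\le e^{-\mathbb EX/4}$.*

*Proof.* Parts (a) and (c) are Chernoff–Hoeffding bounds [Hoe63]. For (b), we may assume $e\sum p_i\le x$. With $j=\lceil x\rceil$, a union bound over $j$-sets gives $(\sum p_i)^j/j!\le(e\sum p_i/x)^x$. ∎

Part (b) applies to sampling without replacement, where $A_i$ says that the $i$-th draw lies in a given set and $p_i$ is the density of that set.

### 2.1 Multi-Armed Bandits

Arm $i\in[n]$ gives independent rewards in $[0,1]$ with mean $\mu_i$. An algorithm, possibly randomized, pulls arms adaptively. It stops after $T$ pulls, of which $T_i$ are on arm $i$. For a set $P$ of arms, $\mu_{(j)}(P)$ is its $j$-th largest mean. Ties are broken by index.

**Proposition 4** ([KCG16], Lemma 1). *Let $\mu,\mu'$ be Bernoulli instances with means in $(0,1)$ on which an algorithm stops almost surely. Every event $\mathcal E$ determined at the stopping time satisfies*
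$$\sum_i\mathbb E_\mu[T_i]\,\mathfrak d(\mu_i,\mu_i')\ge\mathfrak d\big(\Pr\nolimits_\mu[\mathcal E],\Pr\nolimits_{\mu'}[\mathcal E]\big).$$

### 2.2 The $(k,m,n)$ Problem

We call the $m$ arms with the largest means the *top* arms, and the other $b$ the *bottom* arms. We abbreviate
$$a=\log\frac{m+1}h,\qquad \ell=\log\frac e\delta,\qquad \lambda=\log\frac{ekb}{n\delta},$$
so that $\Phi=ba+\frac bh\ell+k\lambda$. Note that $s\le\ell$ and $a\ge 1-e^{-a}=\frac k{m+1}$.

The bound $1-\delta_0\le(m/n)^k\le e^{-kb/n}$ and a union bound give
$$\frac{kb/n}{1+kb/n}\le\delta_0\le\frac{kb}n. \tag{1}$$
We assume $\delta<\delta_0$ throughout. In particular $\lambda\ge1$.

## 3 Expected Sample Complexity

We first construct the algorithm and then prove the matching lower bound.

### 3.1 Upper Bound

#### 3.1.1 Retaining Most of the Top Arms

The basic routine shrinks a pool to at most $4M$ arms. Up to a loss of $\alpha$ in the means, it gives up fewer than $g$ of the best $M$.

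> **Algorithm 1.** $\mathrm{Halve}(P,M,g,\alpha,\eta)$, for integers $1\le g\le M\le|P|$ and $\alpha,\eta\in(0,1)$
>
> 1. Set $\gamma=\log\frac{eM}g+\frac1g\log\frac1\eta$ and $\alpha_j=\frac\alpha8(\frac34)^{j-1}$.
> 2. In rounds $j=1,2,\dots$, while more than $4M$ arms remain, pull each remaining arm $\lceil(\gamma+j+5)/(2\alpha_j^2)\rceil$ times. Keep the half, rounded up, with the largest averages in this round.
> 3. Return the set $P'$ of remaining arms.

**Lemma 5.** *Halve makes $O(|P|\gamma/\alpha^2)$ pulls and returns between $M$ and $4M$ arms. With probability at least $1-\eta$, both of the following hold.*

(a) $\mu_{(M-g+1)}(P')\ge\mu_{(M)}(P)-\alpha$.

(b) *If $g=1$ and $|P|>M$, then $P'$ contains every arm of $P$ with mean above $\mu_{(M+1)}(P)+\alpha$.*

*Proof.* Round $j$ has $N_j\le4|P|2^{-j}$ arms. The cost is therefore $O(|P|\alpha^{-2}\sum_j(8/9)^j(\gamma+j))$, as claimed. The size bound is immediate.

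Call an average in round $j$ *high* if it exceeds the arm's mean by more than $\alpha_j$, and *low* if it falls short by more than $\alpha_j$. Each has conditional probability at most $p_j=e^{-\gamma-j-5}$. Since $N_j>4M$, Fact 2(b) shows that round $j$ has at least $N_j/4$ high averages with probability at most $(4ep_j)^M\le\eta e^{-j-2}$.

In each round, *mark* the $M$ remaining arms with the largest means. Apply Fact 2(b) to events indexed by round and rank. Over all rounds, marked arms have at least $g$ low averages with probability at most $(eM\sum_jp_j/g)^g\le\eta/2$.

So with probability at least $1-\eta$, none of these events occurs. Every round then has the following property, for every $x$.

$(*)$ If an arm with average at least $x-\alpha_j$ is discarded, then more than $M$ survivors have mean at least $x-2\alpha_j$.

Indeed, all survivors then have average at least $x-\alpha_j$, and more than $N_j/4$ of their averages are not high.

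For (a), suppose that round $j$ starts with at least $c\le M$ arms of mean at least $x$, and that $f$ marked averages are low. At least $c-f$ of these arms have average at least $x-\alpha_j$. Either they all survive or $(*)$ applies. In both cases, at least $c-f$ survivors have mean at least $x-2\alpha_j$. Start from $c=M$ and $x=\mu_{(M)}(P)$. The values $f$ sum to at most $g-1$, and $\sum_j2\alpha_j\le\alpha$, which proves (a).

For (b), such an arm is marked as long as it remains, so its average is never low. If it were discarded, $(*)$ would give more than $M$ arms with mean above $\mu_{(M+1)}(P)$. This is impossible. ∎

For $1\le c\le M\le|P|$, define $\mathrm{Select}(P,M,c,\eta)$ as follows. Run $\mathrm{Halve}(P,M,g,\varepsilon/2,\eta)$ with $g=M-c+1$. Pull each survivor $\lceil8\varepsilon^{-2}\log(8M/\eta)\rceil$ more times, and return the $c$ arms with the largest new averages.

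**Lemma 6.** *Select makes $O\big(\varepsilon^{-2}\big(|P|\log\frac{eM}g+\frac{|P|}g\log\frac1\eta+M\log\frac{eM}\eta\big)\big)$ pulls. With probability at least $1-2\eta$, both of the following hold.*

(a) *Every returned arm has mean at least $\mu_{(M)}(P)-\varepsilon$.*

(b) *If $c=M<|P|$, every arm of $P$ with mean above $\mu_{(M+1)}(P)+\varepsilon$ is returned.*

*Proof.* The cost follows from Lemma 5. With probability at least $1-\eta$, all new averages are within $\varepsilon/4$ of their means. Part (a) then follows from Lemma 5(a).

An arm as in (b) survives by Lemma 5(b). Any arm with at least as large a new average has mean above $\mu_{(M+1)}(P)$. There are at most $M$ such arms, so it is returned. ∎

#### 3.1.2 When Bottom Arms Are Rare

Here we use the random subset idea of [CHZ25].

> **Algorithm 2.** For the case $\log(n/b)\ge\lambda+3$
>
> 1. Draw a uniformly random set $P$ of $N=\min\{4k,n\}$ arms.
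> 2. Set $x=4kb/n$, $D=\min\{N-k,\lceil2x/\delta\rceil\}$ and $\eta=\delta/(4\min\{1,x\})$.
> 3. Run $\mathrm{Select}(P,D,D,\eta)$ with every reward $r$ replaced by $1-r$, and remove the returned arms from $P$.
> 4. Output any $k$ remaining arms of $P$.

**Lemma 7.** *If $\log(n/b)\ge\lambda+3$, Algorithm 2 is $(\varepsilon,\delta)$-PAC and always makes $O(k\lambda/\varepsilon^2)$ pulls.*

*Proof.* We have $D\ge1$, and $\eta\le\frac14$ by (1). Both $D$ and $1/\eta$ are $O(x/\delta)=O(e^\lambda)$, so Lemma 6 gives the cost.

Let $X$ be the number of bottom arms in $P$, so that $\mathbb EX\le x$. We claim that $\Pr[X>D]\le\delta/2$. If $D=\lceil2x/\delta\rceil$, this is Markov's inequality. If $D=n-k$, then $X\le b\le D$. The remaining case is $N=4k$ and $D=3k$. The hypothesis gives $b/n\le e^{-4}$ and $\delta\ge e^4(b/n)^2$. Hence Fact 2(b) yields
$$\Pr[X>3k]\le\Big(\frac{4eb}{3n}\Big)^{3k}\le\Big(\frac{4b}n\Big)^3\le\frac\delta2.$$

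If $X=0$, the output is valid whatever Select does. If $1\le X\le D$, the $(D+1)$-th smallest mean in $P$ is at least $\mu_{(m)}$. By Lemma 6(b), all invalid arms are then removed with probability at least $1-2\eta$. The total failure probability is at most $\delta/2+2\eta\min\{1,x\}=\delta$. ∎

#### 3.1.3 The Remaining Cases

Now let $\log(n/b)<\lambda+3$. Then $\log\frac{ek}\delta=\lambda+\log\frac nb\le5\lambda$. Consequently
$$\Psi:=na+\frac nh\ell+k\log\frac{ek}\delta=O(\Phi). \tag{2}$$
To see this, write $n=b+m$ and note that $m/h\le k$. Also, $ma=m\log(1+k/h)$ is at most $2k$ when $k\le m/2$, and at most $2k\log(1+k)$ otherwise.

If $m\le8k$, we output $\mathrm{Select}([n],m,k,\delta/2)$. Here $a\ge\frac19$. By Lemma 6, this algorithm is PAC and always makes $O(\Psi/\varepsilon^2)$ pulls.

If $m>8k$, set
$$\alpha=\frac\varepsilon8,\qquad M=\min\{m,\,8k+16s\},\qquad J=\Big\lceil\log_2\frac Mk\Big\rceil,\qquad \Lambda=\log\frac{eM}\delta,$$
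$$t_j=2^j\Big\lceil\frac1{\alpha^2}\Big(J^2+\frac{8k\Lambda}M\Big)\Big\rceil.$$
Let $J'$ be the least $j\ge0$ with $t_j\ge\Lambda/\alpha^2$. From $8k\le M\le8k+16\ell$ we obtain
$$J\ge3,\qquad J'\le J,\qquad J^2=O(\ell),\qquad \ell\le\Lambda=O\Big(\log\frac{ek}\delta\Big),\qquad t_{J'}=O\Big(\frac\Lambda{\varepsilon^2}\Big). \tag{3}$$

> **Algorithm 3.** For the case $\log(n/b)<\lambda+3$ and $m>8k$
>
> 1. Draw a uniformly random set $P_0$ of $N=\min\{n,\lceil4Mn/m\rceil\}$ arms.
> 2. Let $P=\mathrm{Halve}(P_0,M,\lceil M/2\rceil,\alpha,\delta/7)$.
> 3. Pull each arm of $P$ another $\lceil\alpha^{-2}(3+8\ell/M)\rceil$ times. Let $\tau$ be the $\lceil3M/8\rceil$-th largest of these averages.
> 4. Test the arms of $P$ in uniformly random order until $k$ are accepted, and output those. If $P$ is exhausted first, output any $k$ arms.
>
> *The test.* In stage $j=0,\dots,J'$, take $t_j$ fresh samples. Reject the arm at once if their average is below $\tau_j=\tau-2\alpha-2j\alpha/J$. Accept it if it passes every stage.

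One stage would suffice for the expected cost. The falling thresholds will control the fixed budget in Section 4.

**Lemma 8.** *Algorithm 3 fails with probability at most $5\delta/7$. Steps 1–3 always make $O(\Psi/\varepsilon^2)$ pulls, and Step 4 makes $O(\Psi/\varepsilon^2)$ pulls in expectation.*

*Proof.* For the analysis, run the tests of all arms in $P$ in advance, independently of the random order. We identify five events. Each fails with probability at most $\delta/7$ when the steps before it have succeeded. We use $e^{-2\ell}\le\delta/7$ repeatedly.

*(i) $P_0$ contains at least $M$ top arms.* This is certain if $N=n$. Otherwise $M=8k+16s$ and $N\ge4Mn/m$. It is again certain if $s=b$, because then $N-b\ge M$. So assume $s<b$, which implies $2s\log(en/b)\ge\ell$.

If $b/n\ge\frac1{16}$, Fact 2(c) bounds the failure probability by $e^{-M}$. If $b/n<\frac1{16}$, failure requires at least $3N/4$ bottom arms, and Fact 2(b) gives the bound $(4eb/3n)^{3N/4}\le(b/n)^M$. In both cases the bound is at most $\exp(-\frac M4\log\frac{en}b)\le e^{-2\ell}$.

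*(ii) At least $M/2$ arms of $P$ have mean at least $\mu_{(m)}-\alpha$.* This follows from (i) and Lemma 5(a).

*(iii) Fewer than $M/8$ averages in Step 3 are off by more than $\alpha$.* Each is off with probability at most $p=2e^{-6-16\ell/M}$, and $|P|\le4M$. By Fact 2(b), the failure probability is at most $(32ep)^{M/8}\le e^{-2\ell}$.

Events (ii) and (iii) imply $\tau\ge\mu_{(m)}-2\alpha$. By (iii), more than $M/4$ arms of $P$ have mean at least $\tau-\alpha$. Call these arms *strong*.

*(iv) Fewer than $M/8$ strong arms are rejected.* Since $2t_0\alpha^2\ge6+16\ell/M$, a strong arm is rejected with probability at most $\sum_je^{-2t_j\alpha^2}\le p$. The calculation in (iii) applies again.

*(v) No invalid arm is accepted.* The last threshold satisfies $\tau_{J'}\ge\mu_{(m)}-6\alpha$, while an invalid arm has mean below $\mu_{(m)}-8\alpha$. The failure probability is at most $4Me^{-8\Lambda}\le\delta/7$.

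On these five events, more than $M/8\ge k$ arms would be accepted, and all of them are valid. This proves correctness.

Since $N\le5Mn/m$, Steps 2 and 3 cost
$$O\Big(\frac N{\varepsilon^2}\Big(1+\frac\ell M\Big)\Big)=O\Big(\frac{n(k+\ell)}{m\varepsilon^2}\Big)=O\Big(\frac\Psi{\varepsilon^2}\Big).$$

If $A\ge k$ arms would be accepted, the $k$-th of them has expected position $k(|P|+1)/(A+1)$ in a random order. On the five events, this is at most $32k$. Their complement contributes at most $4M\delta=O(k)$ tests to the expectation, because $\delta\ell\le1$. Each test makes fewer than $2t_{J'}$ pulls, so (3) completes the proof. ∎

Together with (2), the three cases prove the upper bound of Theorem 1.

### 3.2 Lower Bounds

For $U\subseteq[n]$, let $\mathcal H_U$ be the Bernoulli instance with means $\frac12+\varepsilon$ on $U$ and $\frac12-\varepsilon$ elsewhere. If $|U|\ge m$, its valid arms are exactly those in $U$. For $\varepsilon\le\frac18$, the divergence between the two reward distributions is at most $11\varepsilon^2$ in either direction.

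Fix a PAC algorithm with output $S$, and let
$$W=11\varepsilon^2\max_U\mathbb E_U[T].$$
We may assume $W<\infty$. The symbols $\gtrsim$ and $\lesssim$ hide positive factors that depend only on $\beta$. Our goal is $W\gtrsim\Phi$. Note that $1-\delta\ge\beta$.

The next lemma extends the convexity argument of [CHZ25]. Both instances may now be random, and they may differ in many arms.

**Lemma 9.** *Let $(U,V)$ be a random pair of subsets of $[n]$, and for each pair let $\mathcal E_{U,V}$ be an event determined by $S$. Suppose that $q,x,y>0$ satisfy $\Pr[i\in U\triangle V\mid U]\le q$ for all $i$, and*
$$\mathbb E\big[\Pr\nolimits_U[\mathcal E_{U,V}]\big]\ge x,\qquad \mathbb E\big[\Pr\nolimits_V[\mathcal E_{U,V}]\big]\le y.$$
*Then:*

(a) $W\ge\frac xq\log\frac x{ey}$.

(b) *If $y\le(1-\zeta)x$ with $\zeta\in(0,1)$, then $W\ge\frac{\zeta^2x}{2q}$.*

*Proof.* We may assume $x>y$. Proposition 4 gives
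$$11\varepsilon^2\sum_{i\in U\triangle V}\mathbb E_U[T_i]\ge\mathfrak d\big(\Pr\nolimits_U[\mathcal E_{U,V}],\Pr\nolimits_V[\mathcal E_{U,V}]\big).$$
Average over $(U,V)$. The left side becomes at most $qW$. By Fact 1, the right side becomes at least $x(-\log z-1+z)$, where $z=y/x$. This gives (a). Part (b) follows from $-\log z-1+z\ge(1-z)^2/2$ on $(0,1]$. ∎

#### 3.2.1 Beating a Blind Guess: Warm-up

Let $U=[n]$, let $V$ be a uniform $m$-set, and take the event $S\not\subseteq V$. Lemma 9(b) applies with $q=b/n$, $x=\delta_0$, $y=\delta$ and $\zeta=\beta$. By (1),
$$W\ge\frac{\beta^2n\delta_0}{2b}\ge\frac{\beta^2}2\cdot\frac k{1+kb/n}. \tag{4}$$

#### 3.2.2 Proof of the Lower Bound of Theorem 1

Put $\lambda_0=4+2\log(1/\beta)$. We treat the three terms of $\Phi$ in turn.

**The term $k\lambda$.** If $\lambda<\lambda_0$, then $kb/n\le e^{\lambda_0}$, and (4) gives $W\gtrsim k\lambda$.

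Otherwise, let $U$ be a uniform $(m+1)$-set, let $i$ be uniform in $U$, and put $V=U\setminus\{i\}$. Take the event $S\setminus V=\{i\}$, and $q=1/(m+1)$.

On $\mathcal H_U$, the output lies in $U$ with probability at least $\beta$. It then contains $k$ of the $m+1$ choices for $i$, so we may take $x=\beta k/(m+1)$.

Given $V$, the arm $i$ is uniform among the $b$ arms outside $V$. The corresponding $b$ events are disjoint, and each is a failure on $\mathcal H_V$. So we may take $y=\delta/b$. Since $m+1\le n$, Lemma 9(a) gives
$$W\ge\beta k\log\frac{\beta kb}{e(m+1)\delta}\ge\beta k\Big(\lambda-\frac{\lambda_0}2\Big)\ge\frac{\beta k\lambda}2.$$
In both cases $W\gtrsim k\lambda\ge1$.

**The term $ba$.** For $1\le j\le b$, let $U$ be a uniform $m$-set, and form $V$ by adding $j$ uniformly chosen further arms. Take the event $S\subseteq U$, with $q=j/b$ and $x=\beta$. Given $V$, the set $U$ is a uniform $m$-subset of $V$. It contains any fixed $k$-set with probability at most
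$$y_j=\prod_{i=0}^{k-1}\frac{m-i}{m+j-i}\le\Big(1+\frac jm\Big)^{-k}\le\frac m{jk}.$$
So we may take $y=y_j$.

If $a\ge\lambda_0$, choose $j=1$. Then $y_1=e^{-a}$, and Lemma 9(a) gives $W\ge\beta b(a-1-\log\frac1\beta)\ge\beta ba/2$.

If $a<\lambda_0$, then $a\le(1+a)(1-e^{-a})\lesssim k/m$. It therefore suffices to prove $W\gtrsim bk/m$. Choose $j=\lceil2m/(\beta k)\rceil\le3m/(\beta k)$. If $j\le b$, then $y_j\le x/2$, and Lemma 9(b) gives $W\ge\beta b/(8j)\gtrsim bk/m$. If $j>b$, then $bk/m\le3/\beta\lesssim W$ by the bound for the term $k\lambda$.

**The term $b\ell/h$.** Fix a set $U$ of $k-1$ arms. Form $V$ by adding a uniform $h$-subset of the other $b+h$ arms, so that $|V|=m$. Take the event $S\not\subseteq V$.

The output always contains an arm outside $U$. We may therefore take $q=h/(b+h)$, $x=b/(b+h)$ and $y=\delta$. Lemma 9(a) gives
$$W\ge\frac bh\Big(\ell-2-\log\Big(1+\frac hb\Big)\Big)\ge\frac{b\ell}h-\frac{2b}h-1.$$
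Since $a\ge\log(1+1/h)\ge1/(2h)$, we obtain $b\ell/h\le W+4ba+1\lesssim W$.

Adding the three bounds proves $W\gtrsim\Phi$, and hence Theorem 1. ∎

## 4 Fixed Budget

We now require the bound on the number of pulls to hold on every run.

### 4.1 Upper Bound

Only Step 4 of Algorithm 3 has a random cost. We cap this step at
$$B_0=2kt_{J'}+4Mt_0+16J^2(M+\ell)/\alpha^2$$
pulls, and output any $k$ arms if the cap would be exceeded. The cap cannot increase the expected cost.

**Lemma 10.** *The capped algorithm is $(\varepsilon,\delta)$-PAC, and $B_0=O(\varepsilon^{-2}(\Psi+\ell\log^2s))$.*

*Proof.* Condition on $P$ and $\tau$, and again run all tests in advance. Let $R_i=t_j$ if arm $i$ is rejected in a stage $j\ge1$, and let $R_i=0$ otherwise. A rejected arm costs at most $t_0+2R_i$ pulls.

Rejection in stage $j\ge1$ requires an average of at least $\tau_{j-1}$, followed by an average below $\tau_j=\tau_{j-1}-2\alpha/J$. If $\mu_i$ is below the midpoint of these thresholds, the first average is too large by at least $\alpha/J$. Otherwise the second is too small by at least $\alpha/J$. So, whatever the value of $\mu_i$,
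$$\Pr[R_i=t_j]\le\exp(-2t_{j-1}\alpha^2/J^2)=e^{-2\theta t_j},\qquad\text{where }\theta=\frac{\alpha^2}{2J^2}.$$
Since $\theta t_0\ge\frac12$, we have $\mathbb E[e^{\theta R_i}]\le1+\sum_{j\ge1}e^{-\theta t_j}\le2$. The $R_i$ are independent, so
$$\Pr\Big[\sum_{i\in P}R_i>\frac{4M+2\ell}\theta\Big]\le2^{4M}e^{-4M-2\ell}\le\frac\delta7.$$
Outside this event, all rejected arms together with $k$ accepted arms cost at most $B_0$. By Lemma 8, the failure probability is at most $6\delta/7$.

By (3) and $M\le8k+16\ell$, we have $B_0=O(\varepsilon^{-2}(k\Lambda+J^2k+J^2\ell))$. The definition of $J$ gives $J^2k=O(M)=O(k+\ell)$. Finally, $M/k\le24s$ gives $J=O(1+\log s)$. ∎

With (2) and the other two cases of Section 3.1, this proves the upper bound of Theorem 2.

### 4.2 Proof of the Lower Bound of Theorem 2

Theorem 1 gives $T_{\max}\gtrsim\Phi/\varepsilon^2$, so it remains to obtain the term $\ell\log^2s$. This term vanishes if $s=1$. If $2\le s<2^{10}$, then $\ell\ge2\log(en/b)$. Hence $\lambda\ge\ell/2$, and the term is $O(\Phi)$.

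So assume $s\ge2^{10}$, and consider a PAC algorithm that never makes more than $B$ pulls. We will run it in an artificial environment where rewards get slowly worse with use. Afterwards, we choose a stationary instance that explains the observations almost as well and makes the output wrong.

**The instances.** Let $J=\lfloor\frac12\log_2s\rfloor\ge5$ and $r=2^J\le\sqrt s$. Partition the arms into $G=\lceil n/\lfloor b/r\rfloor\rceil$ groups of size at most $b/r$. Then $r\le G\le3nr/b$.

Let $\mathcal U$ be the set of vectors $u\in\{0,\dots,J\}^G$ with at most $r$ nonzero entries. In the instance $\nu_u$, every arm of group $g$ is Bernoulli with mean $\frac12-2\varepsilon u_g/J$. At most $b$ arms have mean below $\frac12$. Hence $\mu_{(m)}=\frac12$, and all arms in a group with $u_g=J$ are invalid.

We have $|\mathcal U|\le\binom Gr(J+1)^r\le(3e(J+1)n/b)^r$. Also $8(1+\log(3J+3))\le2^J$ for $J\ge5$. Therefore
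$$2\log|\mathcal U|\le2r\big(1+\log(3J+3)\big)\log\frac{en}b\le\frac s4\log\frac{en}b\le\frac\ell4. \tag{5}$$

**The artificial environment.** For $0\le t\le B$, let
$$w(t)=\min\{j\ge0:t\le2^jB/r\}\in\{0,\dots,J\}.$$
Let $Q$ be the law of the run, including the algorithm's random seed, when the $t$-th pull within each group returns a Bernoulli reward of mean $\frac12-2\varepsilon w(t)/J$.

At the end of a run, let $N_g$ be the number of pulls in group $g$. Let $g^*$ be the group of the output arm with the smallest index. Define $\hat u_{g^*}=J$, and $\hat u_g=w(N_g)$ for $g\ne g^*$. Fewer than $r$ groups have $N_g>B/r$, so $\hat u\in\mathcal U$.

Consider a group with $\hat u_g=j\ge1$. All of its pulls have $w(t)\le j$, and at most $2^iB/r$ of them have $w(t)=i$. Since $\sum_{d\ge1}d^22^{-d}=6$,
$$\sum_{t\le N_g}(\hat u_g-w(t))^2\le\sum_{i<j}(j-i)^2\,\frac{2^iB}r\le\frac{6\cdot2^jB}r.$$
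For $g=g^*$, the right side is $6B$. For $g\ne g^*$, it is at most $12N_g$, because $N_g>2^{j-1}B/r$. Groups with $\hat u_g=0$ contribute nothing. Thus every run satisfies
$$\sum_g\sum_{t\le N_g}(\hat u_g-w(t))^2\le18B. \tag{6}$$

**Change of measure.** Choose $u\in\mathcal U$ such that the event $\mathcal E=\{\hat u=u\}$ has $Q(\mathcal E)\ge1/|\mathcal U|$. Let $P_u$ be the law of the run on $\nu_u$. On $\mathcal E$, the output contains an arm that is invalid for $\nu_u$. Hence $P_u(\mathcal E)\le\delta$.

Let $q_t$ and $p_t$ be the means of the $t$-th reward of the whole run under $Q$ and $P_u$. Both are determined by the past and lie in $[\frac14,\frac12]$. The likelihood ratio $Z=dQ/dP_u$ is a product with one factor per pull. Under $Q$, the conditional expectation of the $t$-th factor is $1+\chi_t$, where
$$\chi_t=\frac{(q_t-p_t)^2}{p_t(1-p_t)}\le\frac{16}3(q_t-p_t)^2.$$
Since $T\le B$, optional stopping gives $\mathbb E_Q\big[Z/\prod_{t\le T}(1+\chi_t)\big]=1$.

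On $\mathcal E$, inequality (6) gives $\sum_t\chi_t\le384\varepsilon^2B/J^2$. By the Cauchy–Schwarz inequality,
$$|\mathcal U|^{-2}\le Q(\mathcal E)^2\le\mathbb E_Q[Z^{-1}\mathbf 1_{\mathcal E}]\cdot\mathbb E_Q[Z\mathbf 1_{\mathcal E}]\le\delta\exp(384\varepsilon^2B/J^2).$$
Taking logarithms and using (5) and $\ell\ge s\ge4$, we get
$$\frac{384\varepsilon^2B}{J^2}\ge\ell-1-\frac\ell4\ge\frac\ell2.$$
Hence $B=\Omega(\varepsilon^{-2}\ell\log^2s)$. ∎

### 4.3 Difference between Expected Cost and Fixed Budget

When $s\ge2$, we have $\Phi\ge\frac12(k+b/h)\ell$. So the two measures agree up to constants whenever $k+b/h=\Omega(\log^2b)$. This covers best arm identification, top-$m$ selection and the case $b=1$. In contrast, for $k=1$, $m=n/2$ and $\delta=e^{-n}$, they differ by a factor $\Theta(\log^2n)$.

Theorem 2 also determines the minimax error exponent. As $\delta\to0$, we eventually have $s=b$, and $\Phi/\ell\to k+b/h$. For all sufficiently large budgets $B$, the optimal worst-case failure probability is therefore
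$$\exp\Big(-\Theta\Big(\frac{\varepsilon^2B}{k+\frac{n-m}{m-k+1}+\log^2(n-m)}\Big)\Big),$$
with universal constants. The separation persists with infinitely many arms, as we now show.

*Proof of Corollary 3.* Let $n\to\infty$ with $m/n\to\rho'\in\{\rho/2,\rho\}$. Then $ba\to k(1-\rho')/\rho'$ and $b/h\to(1-\rho')/\rho'$. Moreover $\lambda=\Theta(\log\frac k\delta)$ and $s=\Theta(\ell)$. So, for large $n$, the bounds of Theorems 1 and 2 have the claimed orders. Halving or doubling $\delta$ does not change these orders. It remains to give reductions in both directions.

For the upper bounds, draw $n$ arms and put $m=\lceil\rho n/2\rceil$. For large $n$, we have $\mu_{(m)}\ge\mu_\rho$ with probability at least $1-\delta/2$. Run the finite algorithm with error $\delta/2$.

For the lower bounds, take a reservoir algorithm whose expected cost is at most $C<\infty$ on every reservoir. We may postpone each draw until the arm is first pulled or output. The expected number of draws is then at most $C+k$.

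Given a finite instance with $n$ even, run this algorithm on the uniform reservoir over its arms. Here $\mu_\rho=\mu_{(m)}$ with $m=\lceil\rho n\rceil\le n/2$. For every integer $d\ge1$, some arm is drawn twice with probability at most $(C+k)/d+d^2/n$. This is at most $\delta$ for a suitable $d$ and all large $n$. If the output contains a repeated arm, we complete it arbitrarily.

The result is an $(\varepsilon,2\delta)$-PAC algorithm with the same number of pulls. Since $2\delta\le\frac14\le\delta_0/2$, both theorems apply with $\beta=\frac12$. ∎

## 5 Conclusion and Future Work

We have determined the minimax sample complexity of the $(k,m,n)$ problem and of its infinite-armed version, both in expectation and under a fixed budget. The convexity argument from best arm retention yields all three terms of the expected complexity. The extra cost of a fixed budget comes from arms that look worse the longer they are sampled.

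Our lower-bound constants deteriorate as $\delta/\delta_0\to1$, and we do not determine the rate in that window. It would also be interesting to allow a prescribed number of invalid arms in the output, and to find the leading constant in the error exponent of Section 4.3.
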